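# Entropy Determines the Sample Complexity of Search Directions in Noisy Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finding an $\epsilon$-stationary point of a smooth nonconvex function on $\mathbb R^d$ from finite differences whose two evaluations carry independent noise, as happens when the noise depends on the decision. Upper bounds are known for a few choices of search directions, but they cannot show that one choice is better than another. We determine the minimax sample complexity as a function of the set $\mathcal V$ of directions that a method may use. For every finite or infinite set with no preferred subspace, it equals $d^3\epsilon^{-6}/\mathcal H(\mathcal V)$ up to a factor $\log^4 d$, where $\mathcal H(\mathcal V)$ is a metric entropy. This holds for smoothing parameters of order at most $\epsilon$, in every dimension $d\gtrsim\log^2(1/\epsilon)$. The rate is attained by a new estimator that reproduces Gaussian smoothing from differences along arbitrary directions, with a variance governed by how hard those directions are to denoise. We also give upper and lower bounds that require no symmetry.

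## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^d}\ F(x):=\mathbb E_{\xi\sim D(x)}[f(x,\xi)],\tag{1}$$

where $F$ is smooth and nonconvex and the distribution $D(x)$ is unknown. Deploying a decision $x$ reveals one noisy value $f(x,\xi)$. Two deployments cannot share a sample, so their noise does not cancel. Two-point methods for (1) are built from the differences

$$f(x+\mu v,\xi^1)-f(x-\mu v,\xi^2),\qquad \xi^1\sim D(x+\mu v),\quad \xi^2\sim D(x-\mu v).\tag{2}$$

Hikima and Takeda (2025) asked how the choice of the directions $v$ affects the number of samples. They proved the bound $O(d^3\epsilon^{-6})$ for coordinate and Rademacher directions and $O(d^2\epsilon^{-6})$ for spherical and Gaussian directions, and they left lower bounds open. Two questions follow. (i) Are these gaps caused by the directions, or by the estimators and their analysis? (ii) Which property of a general family of directions decides its sample complexity?

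We fix a set $\mathcal V$ of unit vectors and study the best method that uses the differences (2) with $v\in\mathcal V$. Let $K(\mathcal V,\theta)$ be the smallest size of a $\theta$-net of $\mathcal V$, and define the *entropy*

$$\mathcal H(\mathcal V):=\inf_{\theta>0}\{d\theta^2+\log K(\mathcal V,\theta)\}.\tag{3}$$

There are three main findings.

**(a) Any spanning set of directions can reproduce Gaussian smoothing.** We construct a nearly unbiased estimator of the Gaussian-smoothed gradient. Its variance is controlled by the error of denoising a random step in Gaussian noise (Theorem 2). In particular, every set with cosine measure $\mathrm{cm}(\mathcal V)$ achieves $\tilde O(d^2\epsilon^{-6}/\mathrm{cm}(\mathcal V)^2)$ (Theorem 6).

**(b) Entropy alone determines the sample complexity.** For every *balanced* set, the minimax sample complexity is
$$\tilde\Theta\!\left(\frac{d^3\epsilon^{-6}}{\mathcal H(\mathcal V)}\right)$$
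(Theorem 12). All sets with an irreducible symmetry group are balanced, and any set can be made balanced by adding $O(\log d)$ to its entropy. The lower bound covers all adaptive randomized methods and does not need balancedness.

**(c) The usual families can be ranked.** The gap between coordinates and the sphere is real, whereas the gap between Rademacher directions and the sphere is not. Sparse, block and low-rank directions lie in between (Table 1).

### 1.1 Notation

The norm $\|\cdot\|$ is Euclidean, logarithms are natural, and $\mathrm{MI}$ denotes mutual information. The letters $c,C$ denote positive universal constants that may change between occurrences. Tildes hide logarithmic factors. A *direction set* is a nonempty closed subset of the unit sphere with $\mathcal V=-\mathcal V$.

## 2. Related work

### 2.1 Search directions in zeroth-order methods

Berahas et al. (2022) compare coordinate, spherical and Gaussian estimators under bounded noise, and Hikima and Takeda (2025) do so for (1). Chayti et al. (2026) recover the latter bounds in a common framework. Liu et al. (2026) treat nonsmooth and Hessian-Lipschitz objectives with spherical directions and also ask for lower bounds. Ma and Huang (2025) characterize the direction distributions that minimize the variance of the standard estimator as $\mu\to0$. That limit is unavailable in (1), where the noise is amplified by $1/\mu$.

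Lam et al. (2020) and Alabdulkareem and Honorio (2020) study minimax estimation of a single gradient. None of these works determines the complexity of optimization for a prescribed direction set.

**Table 1.** The factor multiplying $\epsilon^{-6}$. Entropies are given up to logarithms.

| Directions | $\mathcal H(\mathcal V)$ | Hikima and Takeda | This paper |
|---|---|---|---|
| Coordinates | $1$ | $O(d^3)$ | $\tilde\Theta(d^3)$ |
| Sphere or Gaussian | $d$ | $O(d^2)$ | $\tilde\Theta(d^2)$ |
| Rademacher | $d$ | $O(d^3)$ | $\tilde\Theta(d^2)$ |
| $k$-sparse, or inside one of $d/k$ equal blocks | $k$ | – | $\tilde\Theta(d^3/k)$ |
| $\sqrt d\times\sqrt d$ matrices of rank at most $r$ | $r\sqrt d$ | – | $\tilde\Theta(d^{5/2}/r)$ |
| Within distance $\delta\le1$ of a signed coordinate vector | $1+d\delta^2$ | – | $\tilde\Theta(\min\{d^3,d^2/\delta^2\})$ |

### 2.2 Lower bounds

Shamir (2013) showed that quadratic dependence on $d$ is necessary in noisy strongly convex optimization. Carmon et al. (2020) introduced the chains of hidden directions used in nonconvex lower bounds. Xia and Yuan (2026) prove $\Omega(d\epsilon^{-4})$ when samples can be reused, and Zhang et al. (2026) prove a related bound on balls in logarithmic dimension. For exact gradients, Ou et al. (2026) and Zhou et al. (2026) obtain the exponent of $\epsilon^{-2}$ in fixed dimension. These results do not distinguish between direction sets.

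Like Xia and Yuan, we separate the hidden chain from the vectors that must be estimated. We also use a background slope that pushes a method back when it skips ahead, an idea found in Hubáček and Yogev (2017).

### 2.3 Sources of the techniques

We isolate the first Hermite component with the device that Pisier (1980) used to bound the $K$-convexity constant. It is related to the kernels of Polyak and Tsybakov (1990). Quantities of the form (3) appear in Yang and Barron (1999), and Theorem 6 uses the optimality condition for A-optimal designs (Kiefer, 1974).

The lower bound applies the regularization of Lasry and Lions (1986) to a model-selection penalty (Birgé and Massart, 2001). It bounds mutual information by Fisher information as in Aras et al. (2019).

## 3. Assumptions

**Assumption 1.** For every $x$, the variance of $f(x,\xi)$ under $\xi\sim D(x)$ is at most $\sigma^2$.

**Assumption 2.** The gradient $\nabla F$ is $M$-Lipschitz, and $F(0)-\inf F\le\Delta$.

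Throughout, $d\ge2$ and $\epsilon^2\le M\min\{\sigma,\Delta\}$. We write
$$n_0:=\Delta M^3\sigma^2\epsilon^{-6}.$$

**Definition 1.** Let $\beta\in[1,\infty]$. A *query* specifies $x\in\mathbb R^d$, $v\in\mathcal V$ and $0\le\mu\le\beta\epsilon/M$, and returns (2) with fresh independent samples. A method may choose its queries and its output $\hat x$ by any adaptive randomized rule. We denote by $\mathsf n_\beta(\mathcal V)$ the smallest query budget with which some method achieves $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$ on every instance satisfying Assumptions 1 and 2. We put $\mathsf n(\mathcal V):=\mathsf n_1(\mathcal V)$.

**Definition 2.** A direction set is *balanced* if $\mathcal V=\bigcup_lU_l\mathcal V_0$ for a direction set $\mathcal V_0$ and at most $2d^4$ orthogonal matrices $U_l$ such that, for some probability weights $q_l$,
$$\sum_lq_lU_lAU_l^\top=\frac{\operatorname{tr}A}{d}I\quad\text{for every symmetric }A.\tag{4}$$

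**Remark 1.** Suppose that $\mathcal V$ is invariant under a closed group of orthogonal matrices with no nontrivial invariant subspace. The Haar average of $UAU^\top$ has invariant eigenspaces, so it is scalar. Carathéodory's theorem reduces the average of $U\otimes U$ to $d^4+1$ terms. Hence $\mathcal V$ is balanced, with $\mathcal V_0=\mathcal V$.

Moreover, any set can be enlarged to a balanced one. Form diagonal sign matrices from the first $d$ entries of the rows of a Hadamard matrix of order in $[d,2d)$, and compose them with the cyclic shifts. Averaging over the signs removes the off-diagonal entries of $A$, and averaging over the shifts equalizes its diagonal. This gives (4) and increases the entropy by at most $\log(2d^2)$.

**Comparison with the setting of earlier work.** Assumptions 1 and 2 are the gradient-Lipschitz setting of Hikima and Takeda (2025). Definition 1 allows any use of the differences, including momentum, line searches and nonlinear estimators. Only the difference is revealed, because revealing both values at freely chosen points would make all direction sets equivalent.

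The scale $\epsilon/M$ is that of their spherical estimator. For the four families that they study, our lower bounds also hold with $\beta=\infty$.

## 4. Theoretical analysis for arbitrary search directions

Section 4.1 defines the estimator, Section 4.2 uses it in a descent algorithm, and Section 4.3 chooses the distribution of the steps.

### 4.1 Basic form of the estimator

Let $\mathcal P(\mathcal V)$ be the set of finitely supported distributions on $\{rv:0\le r\le\sqrt d,\ v\in\mathcal V\}$. For $\pi\in\mathcal P(\mathcal V)$, draw $b\sim\pi$ and $z\sim\mathcal N(0,I)$ independently, and put
$$y:=z+b,\qquad w:=z-\mathbb E[z\mid y]=\mathbb E[b\mid y]-b,$$
$$\Sigma_\pi:=\mathbb E[ww^\top],\qquad \Lambda_\pi:=\operatorname{tr}\Sigma_\pi^{-1}.$$
Thus $w$ is the error of the best estimate of the step $b$ from its noisy version $y$. We set $\Lambda_\pi=\infty$ if $\Sigma_\pi$ is singular. Otherwise,
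$$\mathbb E[w\mid y]=0,\quad \mathbb E[wz^\top]=\Sigma_\pi\preceq I,\quad \|w\|\le2\sqrt d,\quad \mathbb E\|\Sigma_\pi^{-1}w\|^2=\Lambda_\pi.\tag{5}$$

Let $J$ be the least positive integer with $2^J\ge J\sqrt{d\Lambda_\pi}$, so that $J=\Theta(\log(d\Lambda_\pi))$. Lemma A.3 gives a random pair $(t,\zeta)$ with
$$|t|\le\tfrac12,\qquad|\zeta|=2J,\qquad\mathbb E[\zeta t^j]=\mathbf 1\{j=1\}\quad(0\le j\le J).\tag{6}$$
Draw $(t,\zeta)$ and $z'\sim\mathcal N(0,I)$ independently of each other and of $(b,z)$. For a scale $s>0$, define
$$x^+:=x+s\big(tz+\sqrt{1-t^2}\,z'\big),\qquad x^-:=x+s\big(ty+\sqrt{1-t^2}\,z'\big),$$
$$g:=\frac\zeta s\,\big(f(x^+,\xi^1)-f(x^-,\xi^2)\big)\,\Sigma_\pi^{-1}w.\tag{7}$$
Since $x^--x^+=stb$, computing $g$ takes one query along $\mathcal V$, with $\mu\le s\sqrt d/4$.

**Lemma 1.** *Under Assumptions 1 and 2,*
$$\|\mathbb Eg-\nabla F(x)\|\le2Ms\sqrt d,$$
$$\mathbb E\|g\|^2\le CJ^2\Lambda_\pi\Big(\frac{\sigma^2}{s^2}+d\|\nabla F(x)\|^2+JM^2s^2d^2\Big).$$

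*Proof.* The point $x^-$ is a function of $(y,t,z')$. By (5), its contribution to $\mathbb Eg$ is zero.

Let $\phi(z):=F(x+sz)$, with Hermite decomposition $\phi=\sum_j\phi_j$. Its linear part is $\phi_1(z)=s\,\bar g^\top z$, where $\bar g:=\mathbb E\nabla F(x+sz)$. Smoothness gives $\|\bar g-\nabla F(x)\|\le Ms\sqrt d$. Since $\phi_0+\phi_1$ is the best affine approximation of $\phi$ in $L^2$, comparison with the Taylor polynomial gives
$$\Big\|\sum_{j\ge2}\phi_j\Big\|_{L^2}\le\frac{Ms^2}2\big(\mathbb E\|z\|^4\big)^{1/2}\le Ms^2d.$$

By Lemma A.2 and (6),
$$\mathbb E[\zeta F(x^+)\mid b,z]=\phi_1(z)+\psi(z),\qquad \psi:=\sum_{j>J}\mathbb E[\zeta t^j]\phi_j,$$
and $\|\psi\|_{L^2}\le J2^{-J}Ms^2d$. Using (5), we obtain
$$\mathbb Eg=\bar g+s^{-1}\mathbb E[\psi(z)\Sigma_\pi^{-1}w].$$
By the Cauchy–Schwarz inequality, the last term has norm at most $J2^{-J}Msd\sqrt{\Lambda_\pi}\le Ms\sqrt d$. This proves the first claim.

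For the second claim, let $z'':=tz+\sqrt{1-t^2}z'$, which is standard Gaussian. The segment $[x^+,x^-]$ has length at most $s\sqrt d/2$, so
$$(F(x^+)-F(x^-))^2\le Cs^2d\big(\|\nabla F(x)\|^2+M^2s^2(\|z''\|^2+d)\big).$$
The observation noise adds at most $2\sigma^2$ to the conditional second moment of the difference.

The weight $W:=\|\Sigma_\pi^{-1}w\|^2/\Lambda_\pi$ has mean one and is at most $4d\Lambda_\pi$. Jensen's inequality gives
$$\mathbb E[W\|z''\|^2]\le4\log\mathbb E\big[We^{\|z''\|^2/4}\big]\le4\log(4d\Lambda_\pi2^{d/2})\le CdJ.$$
Substituting these bounds into (7) completes the proof. ∎

**Interpretation of Lemma 1.** The standard estimator multiplies the difference by the step $b$. If $b$ can be recognized from the point that it reaches, the objective can bend near that point and cancel the signal. The estimator (7) keeps only the part of the step that cannot be recognized. This removes the endpoint $x^-$ from the mean exactly. The other endpoint is Gaussian whatever $\mathcal V$ is, and the average over $t$ extracts its linear term.

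### 4.2 Descent algorithm with the estimator

**Algorithm 1.** Start from $x_0=0$. For $j=0,\dots,T-1$, let $g_j$ be the average of $N$ independent copies of (7) at $x_j$, and set $x_{j+1}=x_j-g_j/(4M)$. Return a uniformly chosen point $\hat x$ among $x_0,\dots,x_{T-1}$.

**Theorem 2.** *For every direction set $\mathcal V$ and every $\pi\in\mathcal P(\mathcal V)$,*
$$\mathsf n(\mathcal V)\le C\,d\Lambda_\pi\log^3(d\Lambda_\pi)\,n_0.$$

*Proof.* We may assume $\Lambda_\pi<\infty$. Run Algorithm 1 with
$$s=\frac{\epsilon}{10M\sqrt d},\qquad T=\Big\lceil\frac{32M\Delta}{\epsilon^2}\Big\rceil,\qquad N=\Big\lceil\frac{CJ^3d\Lambda_\pi\sigma^2M^2}{\epsilon^4}\Big\rceil.$$
All queries have $\mu\le\epsilon/M$. Since $\sigma M\ge\epsilon^2$, Lemma 1 gives, for $C$ large,
$$\mathbb E\|g_j-\nabla F(x_j)\|^2\le\tfrac1{25}\big(2\epsilon^2+\mathbb E\|\nabla F(x_j)\|^2\big).$$
These moments are finite by induction on $j$. By Lemma A.1, $X:=\mathbb E\|\nabla F(\hat x)\|^2$ satisfies $X\le\frac12\epsilon^2+\frac3{25}(2\epsilon^2+X)$. Hence $X\le\epsilon^2$. The number of queries is $NT$. ∎

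### 4.3 Choice of the distribution of steps

**Lemma 3.**

*(a) For a finite mixture $\pi=\sum_lq_l\pi_l$, we have $\Sigma_\pi\succeq\sum_lq_l\Sigma_{\pi_l}$.*

*(b) If $\pi$ is uniform on $\{v,-v\}$ with $\|v\|=1$, then $\Sigma_\pi=c_1vv^\top$ for a universal $c_1>0$.*

*(c) Let $\pi$ be uniform on $P$ points whose images under a matrix $A$ are at mutual distance at least $4r>0$. If $\operatorname{tr}(A\Sigma_\pi A^\top)\le r^2$, then $\log P\le\frac43(\mathrm{MI}(b;y)+\log2)$.*

*Proof.* Revealing the index $l$ can only reduce the expected conditional covariance, which gives (a). Part (b) is a one-dimensional problem that does not depend on $v$ or $d$.

In (c), Markov's inequality gives $\|Aw\|<2r$ with probability at least $3/4$. On this event, $Ab$ is the image point nearest to $A\,\mathbb E[b\mid y]$. If $b$ and $y$ were independent, this rule would be correct with probability $1/P$. Lemma A.5 gives the claim. ∎

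Let $\mathcal R(\mathcal V):=\sup_{\pi\in\mathcal P(\mathcal V)}\operatorname{tr}\Sigma_\pi$. By (5) and Lemma 3(b), $c_1\le\mathcal R(\mathcal V)\le d$.

**Lemma 4.** *Every direction set satisfies $\mathcal H(\mathcal V)\le C\,\mathcal R(\mathcal V)\log d$.*

*Proof.* Write $\mathcal R=\mathcal R(\mathcal V)$. If the law of $b$ is in $\mathcal P(\mathcal V)$, so is the law of $\sqrt\gamma\,b$ for $0<\gamma\le1$. Lemma A.4 therefore gives
$$\mathrm{MI}(b;y)\le\frac12\int_0^1\min\{d,\mathcal R/\gamma\}\,d\gamma=\frac{\mathcal R}2\log\frac{ed}{\mathcal R}.$$
Let $\theta=4\sqrt{\mathcal R/d}$. Take a maximal $\theta$-separated subset of $\mathcal V$, which is a $\theta$-net, and let $b/\sqrt d$ be uniform on it. Lemma 3(c) with $A=I$ and $r=\sqrt{\mathcal R}$ gives $\log K(\mathcal V,\theta)\le C\mathcal R\log d$. Since $d\theta^2=16\mathcal R$, the claim follows. ∎

**Theorem 5.** *Every balanced set satisfies*
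$$\mathsf n(\mathcal V)\le C\,\frac{d^3\log^4d}{\mathcal H(\mathcal V)}\,n_0.$$

*Proof.* Choose $\pi_0\in\mathcal P(\mathcal V_0)$ with $\operatorname{tr}\Sigma_{\pi_0}\ge\mathcal R(\mathcal V_0)/2$. Its image under $U_l$ has error covariance $U_l\Sigma_{\pi_0}U_l^\top$. Let $\pi$ be the mixture of these images with weights $q_l$. By Lemma 3(a) and (4),
$$\Sigma_\pi\succeq\frac{\mathcal R(\mathcal V_0)}{2d}I,\qquad\text{so}\qquad\Lambda_\pi\le\frac{2d^2}{\mathcal R(\mathcal V_0)}\le Cd^2.$$
By Lemma 4, $\mathcal H(\mathcal V)\le\mathcal H(\mathcal V_0)+\log(2d^4)\le C\mathcal R(\mathcal V_0)\log d$. Now apply Theorem 2. ∎

The next bound needs no symmetry. If $\mathcal V$ spans $\mathbb R^d$, let $\|\cdot\|_{\mathcal V}$ be the norm whose unit ball is the convex hull of $\mathcal V$. The *cosine measure* (Kolda et al., 2003) is $\mathrm{cm}(\mathcal V):=\min_{\|x\|=1}\max_{v\in\mathcal V}v^\top x$. It is the inradius of that convex hull, so
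$$\mathcal A(\mathcal V):=\mathbb E\|z\|_{\mathcal V}^2\le d/\mathrm{cm}(\mathcal V)^2.$$

**Theorem 6.** *Every direction set that spans $\mathbb R^d$ satisfies*
$$\mathsf n(\mathcal V)\le C\,d\,\mathcal A(\mathcal V)\log^5(d\mathcal A(\mathcal V))\,n_0.$$

*Proof.* The closed convex hull of $\{\Sigma_\pi:\pi\in\mathcal P(\mathcal V)\}$ is compact, and it contains a positive definite matrix by Lemma 3(b). Let $\Sigma_*$ minimize $\operatorname{tr}\Sigma^{-1}$ over it. Put $A=\Sigma_*^{-1}$ and $\Lambda=\operatorname{tr}A$. By Lemma 3(a), some $\pi$ has $\Lambda_\pi\le2\Lambda$. First-order optimality gives
$$\operatorname{tr}(A\Sigma_\pi A)\le\Lambda\quad\text{for all }\pi\in\mathcal P(\mathcal V).$$
In particular, $\|Av\|\le\sqrt{\Lambda/c_1}$ for $v\in\mathcal V$.

Let $\theta\ge\theta_0:=4\sqrt{\Lambda/d}$, and take a maximal $\theta$-separated subset $\{Av_i\}$ of $A\mathcal V$. Let $b$ be uniform on the points $4\sqrt\Lambda\,v_i/\theta$, whose norms are at most $\sqrt d$. Lemma A.4 gives $\mathrm{MI}(b;y)\le8\Lambda/\theta^2$. Hence Lemma 3(c) yields
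$$\log K(A\mathcal V,\theta)\le11\Lambda/\theta^2+1.$$
By Lemma A.6, $\mathbb E\sup_{v\in\mathcal V}(v^\top Az)^2\le C\Lambda\log^2d$. Therefore
$$\Lambda=\mathbb E[z^\top Az]\le\mathbb E\Big[\|z\|_{\mathcal V}\sup_{v\in\mathcal V}v^\top Az\Big]\le C\sqrt{\mathcal A(\mathcal V)\Lambda}\,\log d.$$
Thus $\Lambda\le C\mathcal A(\mathcal V)\log^2d$, and Theorem 2 completes the proof. ∎

## 5. Lower bound for arbitrary search directions

Section 5.1 hides a vector, called a *key*, in a function whose differences along $\mathcal V$ reveal little about it. Section 5.2 combines $\Theta(M\Delta/\epsilon^2)$ keys into one objective. Section 5.3 shows that a method must find every key and must pay for each separately.

### 5.1 A function that is nearly flat along given directions

Let $d_1=\lceil d/2\rceil$. Let $\mathcal W\subset\mathbb R^{d_1}$ have at most $K$ elements, where $K\ge1$, and put $\lambda=4\cdot10^4\log(2K)/d_1$. For $S\subseteq\mathcal W$, let $P_S$ be the orthogonal projection onto $\operatorname{span}S$. Define
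$$Q(y):=\max_S\{\|P_Sy\|^2-\lambda|S|\},$$
$$\rho(y):=\|y\|^2-Q(y)=\min_S\{\|y-P_Sy\|^2+\lambda|S|\},$$
$$\bar Q(y):=\min_{y'}\{Q(y')+\|y-y'\|^2\},\qquad G(y):=\tfrac12\|y\|^2-\bar Q(y).$$
Both $Q(ry)$ and $\rho(ry)$ are nondecreasing in $|r|$. Taking unions of subsets shows that $\rho(y-y')\le2\rho(y)+2\rho(y')$. We also use the standard inequality
$$\|\nabla\phi\|^2\le2L\phi\quad\text{if }\phi\ge0\text{ and }\nabla\phi\text{ is }L\text{-Lipschitz}.\tag{8}$$

**Lemma 7.**

*(a) $\nabla G$ is $1$-Lipschitz, $\rho(y)/4\le G(y)\le\|y\|^2/2$, and $\|\nabla G(y)-y\|^2\le4Q(y)$.*

*(b) If $w\in\operatorname{span}S$, then $|G(y+w)-G(y)|\le\lambda|S|$.*

*(c) For all $y,w$, we have $\|\nabla G(y+w)-\nabla G(y)\|\le3\sqrt{\rho(w)}$.*

*Proof.* The function $Q$ is convex and nonnegative. Its Moreau envelope $\bar Q$ is therefore convex, has a $2$-Lipschitz gradient, and satisfies $0\le\bar Q\le Q$. By cocoercivity, $\nabla G(y)=y-\nabla\bar Q(y)$ is $1$-Lipschitz. By (8), $\|\nabla\bar Q\|^2\le4Q$. Expanding the squares gives
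$$G(y)=\max_{y'}\{\rho(y')-\tfrac12\|y-2y'\|^2\}.\tag{9}$$
Hence $G(y)\ge\rho(y/2)\ge\rho(y)/4$, which proves (a).

A translation in $\operatorname{span}S$ changes $\rho$ by at most $\lambda|S|$, because $S$ can be added to a minimizing subset. Replacing $y'$ by $y'+w/2$ in (9) proves (b).

For $w\in\operatorname{span}S$, apply (8) to $y\mapsto G(y+w)-G(y)+\lambda|S|$. This gives $\|\nabla G(y+w)-\nabla G(y)\|^2\le8\lambda|S|$. For general $w$, take $S$ attaining $\rho(w)$. The change of the gradient is at most $\sqrt{8\lambda|S|}+\|w-P_Sw\|\le3\sqrt{\rho(w)}$. ∎

Fix a smooth $\Gamma:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,3]$ and $0$ on $[4,\infty)$. Define
$$\ell(y,u):=\frac{G(y+100u)-G(y)-G(100u)}{100},\qquad\Psi(y,u):=\Gamma(G(y))\,\ell(y,u).$$
The function $\Psi(\cdot,u)$ vanishes outside the closed set $\Omega:=\{G\le4\}$, on which $\rho\le16$. Call $u$ *typical* if $\frac12\le\|u\|\le2$ and $Q(100u)\le1$.

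**Lemma 8.** *For $d\ge C$, the following hold.*

*(a) A vector $u\sim\mathcal N(0,I/d_1)$ is typical with probability at least $1-Ce^{-cd}$.*

*(b) For all $u,y,w$, we have $\|\nabla_u\Psi(y+w,u)-\nabla_u\Psi(y,u)\|^2\le C\min\{1,\rho(w)\}$.*

*(c) For typical $u$, both $\Psi(\cdot,u)$ and $\nabla_y\Psi(\cdot,u)$ are bounded by $C$ and $C$-Lipschitz. If also $\|y\|<2$, then $\|\nabla_y\Psi(y,u)-u\|\le0.06$.*

*(d) There is a unit vector $a$ such that $\Omega+\tau a$ and $\Omega+\tau'a$ are disjoint whenever $|\tau-\tau'|\ge10$.*

*Proof.* (a) The variable $d_1\|P_Su\|^2$ is chi-square with at most $|S|$ degrees of freedom. Hence
$$\mathbb E\exp\Big(\frac{d_1Q(100u)}{4\cdot10^4}\Big)\le\sum_S2^{|S|/2}(2K)^{-|S|}\le e.$$
Markov's inequality and the concentration of $\|u\|$ give the claim.

(b) We have $\nabla_u\ell=\nabla G(y+100u)-\nabla G(100u)$. By Lemma 7(c), its norm is at most $12$ on $\Omega$, and it changes by at most $3\sqrt{\rho(w)}$ when $y$ moves by $w$. In particular $\|\nabla_u\Psi\|\le12$ everywhere, so we may assume $\rho(w)\le1$.

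By (8), $\|\nabla G\|\le3$ on $\Omega$, so $\Gamma\circ G$ is $C$-Lipschitz. With Lemma 7(b), this shows that $\Gamma\circ G$ changes by at most $C\sqrt{\rho(w)}$. If neither endpoint lies in $\Omega$, the difference in (b) is zero. Otherwise, by symmetry, let $y\in\Omega$. The difference then has norm at most
$$|\Gamma(G(y+w))-\Gamma(G(y))|\,\|\nabla_u\ell(y,u)\|+3\sqrt{\rho(w)}\le C\sqrt{\rho(w)}.$$

(c) Since $\ell(y,0)=0$, we have $|\ell|\le12\|u\|$ on $\Omega$. Also $\|\nabla_y\ell\|\le\|u\|$, and $\nabla_y\ell$ is $0.02$-Lipschitz. The product rule gives the first assertion. For $\|y\|<2$ we have $\Psi=\ell$. Since $\nabla G(0)=0$, Lemma 7(a) gives
$$\|\nabla_y\ell-u\|\le\big(2\|y\|+2\sqrt{Q(100u)}\big)/100\le0.06.$$

(d) Let $a=u/\|u\|$ for a typical $u$. Then $Q(10a)\le1$, so $\rho(ra)\ge99$ for $|r|\ge10$. A common point of the two sets would give $\rho((\tau-\tau')a)\le64$. ∎

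### 5.2 The hard objective

Let $y$ denote the first $d_1$ coordinates of $x$, and write $y=\tau a+y_\perp$ with $y_\perp\perp a$. The variable $\tau$ measures progress. The objective will decrease in $\tau$ only while other coordinates are near the correct hidden vector, called a *token*. A token becomes visible through its predecessor and, at some stages, through a key. To keep the dimension small, the decrease earned by old tokens is passed to larger tokens, and their coordinates are then reused.

**Levels.** Let $T=4^m$ for an integer $m\ge0$. Define sequences by
$$\mathsf s_0=(0),\qquad\mathsf s_\nu=(\nu,\mathsf s_{\nu-1},\mathsf s_{\nu-1},\mathsf s_{\nu-1},\mathsf s_{\nu-1},\nu).$$
Write $\mathsf s_m=(\nu_1,\dots,\nu_{T'})$, $R_i=2^{\nu_i}$ and $\mathcal K=\{i:\nu_i=0\}$. Then $|\mathcal K|=T$, and adjacent levels differ by at most one.

By induction, the sum of $2^{\nu_i}$ over $\mathsf s_\nu$ is $3\cdot4^\nu-2^{\nu+1}$. Thus $T'\le\sum_iR_i\le3T$. A run of consecutive levels that are at most $\nu$ lies within four copies of $\mathsf s_\nu$, so its $R_i$ sum to at most $12\cdot4^\nu$.

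For $l<T'$, let $l^+$ be the first $i>l$ with $\nu_i\ge\nu_l$. If $l^+=i$, then $l$ is either $i-1$ or the last earlier index of level $\nu_i$. Define recursively
$$W_i:=20R_i+\sum_{l:\,l^+=i}W_l.$$
The indices contributing to $W_i$ contribute once each and lie in one run of levels at most $\nu_i$. Hence $W_i\le240R_i^2$.

**Functions of $\tau$.** Put $\tau_1=0$ and $\tau_{i+1}=\tau_i+10R_i$. Set $\tau_j=-\infty$ for $j\le0$ and $\tau_j=\infty$ for $j>T'+1$. Fix a smooth nondecreasing $\alpha$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. The functions
$$\psi_i(\tau):=\alpha(\tau-\tau_i)-\alpha(\tau-\tau_{i+1}),\qquad0\le i\le T'+1,$$
form a partition of unity. Let $L_0(\tau):=2\int_0^\tau\psi_0$. For $1\le i\le T'$, let
$$\alpha_i(\tau):=\alpha\Big(\frac{\tau-\tau_i}{R_i}-5\Big),\qquad\vartheta_i(\tau):=\alpha\Big(\frac{\tau-\tau_i}{R_i}+2\Big)-\alpha\Big(\frac{\tau-\tau_{i+1}}{R_i}-2\Big),$$
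$$L_i(\tau):=2\int_{-\infty}^\tau\psi_i+\alpha_i(\tau)\sum_{l:\,l^+=i}W_l-\alpha_{i^+}(\tau)W_i,$$
where the last term is omitted for $i=T'$.

The function $L_i$ is zero before $\tau_i-1$ and rises to $W_i$ by $\tau_{i+1}+1$. If $i<T'$, it later falls to zero, before $\tau_{i^++1}$. Therefore
$$0\le L_i\le CR_i^2,\qquad|L_i'|\le CR_i,\qquad|L_i''|\le C,\qquad\sum_{i\ge1}L_i\le60T.\tag{10}$$
The last bound holds because the terms containing the $W_l$ cancel in the sum. At most three of the $L_i'$ are nonzero at any $\tau$. The function $\vartheta_i\in[0,1]$ equals $1$ on $[\tau_i-1,\tau_{i+1}+1]$ and is supported in $(\tau_{i-1},\tau_{i+2})$.

**Tokens and keys.** From the remaining coordinates, form four blocks for each level, each of dimension $d_2=\lfloor(d-d_1)/(4m+4)\rfloor$. For a block $B$ of level $\nu$, let $R_B=2^\nu$. Assign the indices of each level cyclically to its four blocks, and let $x_{[i]}$ be the block of index $i$.

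Fix three smooth functions on $[0,\infty)$:

- $\omega$ is nonincreasing, with $\omega=1$ on $[0,\frac14]$ and $\omega=0$ on $[\frac13,\infty)$.
- $\varphi$ is nonincreasing, with $\varphi=1$ near $0$, $\varphi=0$ on $[\frac12,\infty)$, and $\varphi'\le-1$ on $[\frac14,\frac13]$.
- $\upsilon$ is convex, with $\upsilon=0$ on $[0,2]$ and $\upsilon'=1$ on $[3,\infty)$.

Let $\gamma>0$ be a small universal constant. Given tokens $p_1,\dots,p_{T'}$, which are unit vectors in $\mathbb R^{d_2}$, and keys $u_i\in\mathbb R^{d_1}$ for $i\in\mathcal K$, put
$$r_i:=\|x_{[i]}/R_i-p_i\|,\qquad t_i:=\omega(r_i),\qquad t_0:=1,\qquad t_{T'+1}:=0.$$
Let $\kappa_i:=\omega(\|y_\perp/\gamma-u_i\|)$ for $i\in\mathcal K$, and $\kappa_i:=1$ otherwise. The objective is
$$\begin{aligned}\bar F(x):={}&\tau-\sum_{i=0}^{T'}L_i(\tau)t_i+\tfrac12\|y_\perp\|^2-\gamma\sum_{i\in\mathcal K}\Psi(y-\tau_ia,u_i)+\sum_BR_B\,\upsilon\Big(\frac{\|x_B\|}{R_B}\Big)\\&-\gamma^3\sum_{i=1}^{T'}R_i\vartheta_i(\tau)\Big[\varphi(r_i)+(\kappa_it_{i-1}+t_{i+1})e^{-r_i^2}\Big].\end{aligned}\tag{11}$$

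Call $i\in\{1,\dots,T'\}$ *current* if $\tau\in[\tau_i-1,\tau_{i+1}+1]$. If $l<i$ share a block, then $l\le i-4$ and $l^+\le i-3$. By the support properties above, $r_l$ does not enter (11) when $\tau\ge\tau_{i-1}$, and $r_i$ does not enter when $\tau\le\tau_{l+2}$. Thus a current index is the only index of its block whose $r_i$ enters (11). Also, at most one index per block has $L_i(\tau)\ne0$.

Call the keys *good* if every $u_i$ is typical and $|a^\top u_i|\le0.1$.

**Lemma 9.** *There are universal constants $\gamma>0$ and $C_0\ge1$ such that, for good keys:*

*(a) $\nabla\bar F$ is $C_0$-Lipschitz and $\bar F(0)-\inf\bar F\le C_0T$.*

*(b) If $\|\nabla\bar F(x)\|\le\gamma^4$, then $t_{T'}=1$.*

*Proof.* (a) The first two derivatives of $t_i$ are $O(R_i^{-1})$ and $O(R_i^{-2})$. The part of the Hessian of $\sum_iL_it_i$ that involves only block variables is block diagonal, with at most one term per block. The other entries involve a bounded number of indices. By (10), this Hessian is bounded.

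The terms $\Psi$ have disjoint supports, so Lemma 8(c) applies to their sum. The sum over $B$ has a bounded block-diagonal Hessian. The last sum has at most three nonzero terms. Each is $R_i$ times a function whose Hessian is $O(R_i^{-2})$, since adjacent $R_i$ are comparable and $\kappa_i$ varies only when $R_i=1$.

For the gap, we have $\bar F(0)\le C$ and $\tau-L_0(\tau)\ge-1$. Together with (10) and $R_i\le T$, this gives $\bar F\ge-CT$.

(b) In this part, implicit constants do not depend on $\gamma$.

*Step 1: current tokens.* Let $i$ be current and $r_i\ge\frac14$. Differentiate (11) in the block $x_{[i]}$ along the unit vector $(x_{[i]}/R_i-p_i)/r_i$. Every term contributes a nonnegative amount. More precisely:

- The term with $\upsilon$ contributes at least $\frac12$ if $r_i\ge4$.
- The term with $\varphi$ contributes at least $\gamma^3$ if $r_i\le\frac13$.
- The term with $e^{-r_i^2}$ contributes at least $\frac12\gamma^3e^{-16}(\kappa_it_{i-1}+t_{i+1})$ if $r_i\le4$.

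The total is at most $\gamma^4$. For small $\gamma$, every current $i$ therefore satisfies
$$t_i\in\{0,1\},\qquad\text{and}\qquad\kappa_it_{i-1}+t_{i+1}\ge1\ \Longrightarrow\ t_i=1.\tag{12}$$

*Step 2: the position of $\tau$.* Suppose that $\tau_i+1<\tau<\tau_{i+1}-1$ for some $0\le i\le T'+1$. Then
$$\partial_\tau\bar F=1-2t_i-\alpha_i'(\tau)\sum_{l:\,l^+=i}W_l(t_i-t_l)+O(\gamma),$$
where the sum is empty for $i=0$ and $i=T'+1$. This is at most $-1+O(\gamma)$ if $t_i=1$, and at least $1-O(\gamma)$ if $t_i=0$. Both are impossible.

Hence $|\tau-\tau_i|\le1$ for some $1\le i\le T'+1$. There $\psi_{i-1}+\psi_i=1$ and
$$\partial_\tau\bar F=1-2(\psi_{i-1}t_{i-1}+\psi_it_i)+O(\gamma).$$
Both $t_{i-1}$ and $t_i$ lie in $\{0,1\}$, so they must differ. The case $(t_{i-1},t_i)=(0,1)$ contradicts (12) for the index $i-1$. Thus $(t_{i-1},t_i)=(1,0)$.

*Step 3: the key.* Suppose that $i\le T'$. We claim that $\kappa_i=1$, which needs proof only for $i\in\mathcal K$. The gradient in $y_\perp$ gives
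$$y_\perp=\gamma(I-aa^\top)\sum_{j\in\mathcal K}\nabla_y\Psi(y-\tau_ja,u_j)+O(\gamma^2).$$
Hence $\|y_\perp\|=O(\gamma)$ and $\|y-\tau_ia\|<2$. Only the term $j=i$ remains, and Lemma 8(c) gives
$$\|y_\perp/\gamma-u_i\|\le0.06+0.1+O(\gamma)\le\tfrac14.$$
This proves the claim. Now (12) gives $t_i=1$, a contradiction. Therefore $i=T'+1$ and $t_{T'}=1$. ∎

### 5.3 Sample complexity

Draw the tokens uniformly from the sphere and the keys from $\mathcal N(0,I/d_1)$, all independently. Consider a method that makes $n$ queries to $\bar F$, with independent $\mathcal N(0,2\bar\sigma^2)$ noise added to each difference. Suppose that $h>0$ satisfies
$$\|\nabla_u\Psi(y+w,u)-\nabla_u\Psi(y,u)\|\le h\quad\text{for all }y,u,\tag{13}$$
whenever $w$ is the difference between the first $d_1$ coordinates of the two endpoints of an allowed query.

**Lemma 10.** *Suppose that $d_2\ge C\log(2(n+1)T)$ and that the output satisfies $t_{T'}=1$ with probability at least $0.7$. Then $n+1\ge cTd^2\bar\sigma^2/h^2$.*

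*Proof.* Count the output as a last query with equal endpoints. Runs on different objectives are coupled by using the same random seed and the same noise.

*Step 1: every key must be found.* Let $A_i$ be the time of the first query having an endpoint with $r_i<\frac12$. Let $A_i'$ be the time of the first query having an endpoint with $\kappa_it_{i-1}>0$. A time is infinite if there is no such query, and $A_{T'+1}:=\infty$.

Replace $t_i$, $\varphi(r_i)$ and $e^{-r_i^2}$ by zero in (11). The resulting objective does not depend on $p_i$. The two runs make the same queries up to and including time $\min\{A_i,A_{i+1},A_i'\}$. A point independent of $p_i$ has $r_i<\frac12$ with probability at most $e^{-cd_2}$, because this requires $p_i$ to lie in a given spherical cap of angle $\pi/6$. Hence
$$\Pr\big(A_i<\infty,\ A_i\le\min\{A_{i+1},A_i'\}\big)\le2(n+1)e^{-cd_2}.$$

By a union bound, with probability at least $0.6$ we have $A_{T'}<\infty$ and none of these events occurs. In that case $A_i<A_{i+1}$ implies $A_i'<A_i$. For $i\ge2$, it then also implies $A_{i-1}\le A_i'<A_i$. Backward induction from $i=T'$ shows that all $A_i'$ are finite. So, for each $i\in\mathcal K$, some query has an endpoint with $\kappa_i>0$. We say that this query *finds* key $i$.

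*Step 2: the cost of one key.* Fix $i\in\mathcal K$. Let $N_i$ count the queries having an endpoint with $y\in\Omega+\tau_ia$, and let $N=\lfloor d_1^2\bar\sigma^2/(20h^2)\rfloor$. Condition on the seed, the tokens and the other keys.

Run the method on (11) with $\kappa_i$ replaced by zero, and stop it just before the $(N+1)$-st query counted by $N_i$, if there is one. Let $Y$ be the transcript of this run. If the original run finds key $i$ and has $N_i\le N$, then the stopped run also finds it. Indeed, the two runs make the same queries up to and including the first one that finds the key.

The modified objective depends on $u_i$ only through $\Psi(y-\tau_ia,u_i)$. Let $m_j(u_i)$ be the mean of the $j$-th answer given the earlier answers, and let $p(Y\mid u_i)$ be the likelihood. Then
$$\nabla_{u_i}\log p(Y\mid u_i)=\sum_j\frac{Y_j-m_j(u_i)}{2\bar\sigma^2}\nabla m_j(u_i).$$
This is a sum of martingale differences. At most $N$ of the vectors $\nabla m_j$ are nonzero, and each has norm at most $h$ by (13). Applying Lemma A.7 to the posterior of $u_i$ and averaging over $Y$ gives
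$$\mathrm{MI}(u_i;Y)\le\frac1{2d_1}\cdot\frac{Nh^2}{2\bar\sigma^2}\le\frac{d_1}{80}.$$

Any ball of radius $\frac13$ has probability at most $e^{-d_1/2}$ under $\mathcal N(0,I/d_1)$. Indeed, the centered ball is the most likely one, and the chi-square Chernoff bound for it is $(e^{8/9}/9)^{d_1/2}$. A transcript independent of $u_i$ would thus find the key with probability at most $2(n+1)e^{-d_1/2}\le e^{-d_1/4}$. By Lemma A.5, the stopped run finds it with probability at most
$$\frac{d_1/80+\log2}{d_1/4}\le0.1.$$

*Step 3: adding the costs.* Steps 1 and 2 give $\Pr(N_i\ge N+1)\ge\frac12$ for every $i\in\mathcal K$. The sets $\Omega+\tau_ia$ are disjoint and a query has two endpoints. Hence
$$2(n+1)\ge\sum_{i\in\mathcal K}\mathbb EN_i\ge T(N+1)/2.\qquad∎$$

**Theorem 11.** *Suppose that $\epsilon^2\le cM\min\{\sigma,\Delta\}$ and $d\ge C\log^2n_0$. For every direction set $\mathcal V$, every $\beta\in[1,\infty]$ and every $\theta\ge0$,*
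$$\mathsf n_\beta(\mathcal V)\ge\frac{c\,d^3n_0}{\min\{d,\ d\beta^2\theta^2+\log(2K(\mathcal V,\theta))\}},$$
*with the conventions $\infty\cdot0=0$ and $K(\mathcal V,0)=|\mathcal V|$.*

*Proof.* Let $k\ge\log2$ be the denominator. Put $s=2C_0\epsilon/(M\gamma^4)$, and let $T$ be the largest power of four not exceeding $\Delta/(Ms^2)$. Then $T=\Theta(M\Delta/\epsilon^2)$ and $T\le n_0$. Consider the instance
$$F(x)=\frac{Ms^2}{C_0}\bar F(x/s),\qquad D(x)=\mathcal N(F(x),\sigma^2),\qquad f(x,\xi)=\xi.$$
For good keys, it satisfies Assumptions 1 and 2 by Lemma 9(a). The keys are good with probability at least $1-CTe^{-cd}\ge0.99$.

A valid method then achieves $\|\nabla F(\hat x)\|\le2\epsilon$ with conditional probability at least $3/4$. This inequality is equivalent to $\|\nabla\bar F(\hat x/s)\|\le\gamma^4$. By Lemma 9(b), the rescaled output has $t_{T'}=1$ with probability at least $0.7$.

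After rescaling, the noise level is $\bar\sigma=\Theta(\sigma M/\epsilon^2)$ and the smoothing parameters are at most $\beta$. If $k=d$, take $\mathcal W=\emptyset$. Otherwise let $\mathcal W$ consist of the first $d_1$ coordinates of the points of a smallest $\theta$-net of $\mathcal V$. In the latter case, each allowed query has $\rho(w)\le4\beta^2\theta^2+\lambda$. In both cases, Lemma 8(b) gives (13) with $h^2=Ck/d$.

We may assume that the method makes $n\le d^3n_0$ queries, since otherwise there is nothing to prove. The condition $d\ge C\log^2n_0$ then implies the condition on $d_2$ in Lemma 10. That lemma gives $n+1\ge cd^3n_0/k$. The right-hand side is at least $2$ under our hypotheses, and the theorem follows. ∎

## 6. Comparison of search directions

**Theorem 12.** *Suppose that $\epsilon^2\le cM\min\{\sigma,\Delta\}$ and $d\ge C\log^2n_0$. Every balanced direction set satisfies*
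$$c\,\frac{d^3}{\mathcal H(\mathcal V)}\,\frac{\Delta M^3\sigma^2}{\epsilon^6}\ \le\ \mathsf n(\mathcal V)\ \le\ C\log^4d\;\frac{d^3}{\mathcal H(\mathcal V)}\,\frac{\Delta M^3\sigma^2}{\epsilon^6}.$$
*The lower bound holds for every direction set.*

*Proof.* The upper bound is Theorem 5. For the lower bound, take $\beta=1$ in Theorem 11, optimize over $\theta$, and use $\mathcal H(\mathcal V)\ge\log2$. ∎

**The entries of Table 1.** All the listed sets are balanced by Remark 1. Low-rank matrices are invariant under left and right orthogonal multiplication. The block family is invariant under orthogonal maps of each block and permutations of the blocks. The other sets are invariant under signed permutations.

In the first five rows, let $k$ be the entry in the second column. Standard covering and packing estimates give $\log K(\mathcal V,\theta)\le Ck\log(d/\theta)$ for $\theta\le1$, and $\log K(\mathcal V,c)\ge ck$. Hence $\mathcal H(\mathcal V)=\tilde\Theta(k)$. In the last row, $K(\mathcal V,\delta)\le2d$ and $\log K(\mathcal V,c\delta)\ge cd$, which gives $\mathcal H(\mathcal V)=\tilde\Theta(1+d\delta^2)$.

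For the first five rows, Theorem 11 with $\theta=1/(\beta\sqrt d)$ shows that allowing any $\beta$ polynomial in $d$ changes only logarithmic factors. For the first three rows, the lower bounds hold with no restriction on the smoothing parameter.

**Why the sphere is better than the coordinates.** The uniform distributions on these two sets have the same covariance, so they are equally informative about a linear function. The difference is that a coordinate step can be recognized in standard Gaussian noise once its length exceeds about $\sqrt{\log d}$. A spherical step stays hidden up to length about $\sqrt d$. Section 4 turns hidden steps into gradient information, and Section 5 builds objectives on which longer steps give essentially no more. By Theorem 12, no other feature of a balanced set changes the answer by more than logarithmic factors.

## 7. Conclusion

We determined the sample complexity of every balanced set of search directions for problem (1), up to a factor $\log^4d$. It is inversely proportional to the entropy of the set, and one form of estimator attains it for all such sets.

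Three questions remain open. First, Theorems 2, 6 and 11 apply to unbalanced sets but need not match there. Entropy alone cannot suffice in that case, since a set of large entropy may lie in a hyperplane. Second, our bounds count samples only, and the posterior mean in (7) may be expensive to compute for an unstructured set. Third, we have not characterized direction sets under a Lipschitz Hessian.

## Appendix A. Technical lemmas

The following results are known. Here $z,z'$ are independent standard Gaussian vectors.

**Lemma A.1** (Hikima and Takeda, 2025, Lemma 1). *Under Assumption 2, the iteration of Algorithm 1 with arbitrary estimates $g_j$ satisfies*
$$\mathbb E\|\nabla F(\hat x)\|^2\le\frac{16M\Delta}T+\frac3T\sum_{j<T}\mathbb E\|g_j-\nabla F(x_j)\|^2.$$

**Lemma A.2** (Mehler's formula). *A function $\phi$ with $\mathbb E\phi(z)^2<\infty$ has an orthogonal decomposition $\sum_{j\ge0}\phi_j$ into Hermite components of degree $j$. For $|t|\le1$,*
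$$\mathbb E_{z'}\,\phi\big(tz+\sqrt{1-t^2}z'\big)=\sum_jt^j\phi_j(z).$$

**Lemma A.3** (Riesz, 1914). *For $1\le l\le2J$, let $\theta_l=(2l-1)\pi/(2J)$ and $q_l=(2J\sin(\theta_l/2))^{-2}$. Then $\sum_lq_l=1$, and every trigonometric polynomial $P$ of degree at most $J$ satisfies*
$$P'(0)=J\sum_l(-1)^{l+1}q_lP(\theta_l).$$

To obtain (6), choose $l$ with probability $q_l$, set $t=\frac12\sin\theta_l$ and $\zeta=2J(-1)^{l+1}$, and take $P(\theta)=(\frac12\sin\theta)^j$.

**Lemma A.4** (Guo et al., 2005). *If $b$ is bounded and independent of $z$, then*
$$\mathrm{MI}(b;b+z)=\frac12\int_0^1\mathbb E\big\|b-\mathbb E[b\mid\sqrt\gamma\,b+z]\big\|^2d\gamma\le\frac12\mathbb E\|b\|^2.$$

**Lemma A.5** (Fano's inequality). *If an event has probability at most $q<1$ under the product of the laws of $X$ and $Y$, then its probability under their joint law is at most $(\mathrm{MI}(X;Y)+\log2)/\log(1/q)$.*

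**Lemma A.6** (Dudley, 1967, in truncated form and combined with Gaussian concentration). *If $\mathcal T\subset\mathbb R^d$ is symmetric and lies in the centered ball of radius $r$, then for $0<\theta_0\le r$,*
$$\Big(\mathbb E\sup_{x\in\mathcal T}(x^\top z)^2\Big)^{1/2}\le C\Big(r+\theta_0\sqrt d+\int_{\theta_0}^r\sqrt{\log K(\mathcal T,\theta)}\,d\theta\Big).$$

**Lemma A.7** (Gross, 1975). *If a probability law $\nu$ has a positive $C^1$ density $q$ with respect to $\mathcal N(0,I/d_1)$, then its relative entropy with respect to that Gaussian is at most $\frac1{2d_1}\mathbb E_\nu\|\nabla\log q\|^2$.*
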